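# A short convergence analysis, a counterexample and a repair for the proximal ADMM with a proximal-perturbed Lagrangian function

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Liu, Shao, Wu and Xu state that every accumulation point of their proximal ADMM with a proximal-perturbed Lagrangian function is stationary. We show that this theorem is false as stated: on a strongly convex quadratic problem in two variables, the method converges to an infeasible point. Under their hypotheses, we derive from one descent estimate every assertion of the theorem except asymptotic feasibility. The same proof gives all of its assertions for a modified method, in which one multiplier update is replaced and the effective penalty parameter is at least three times the Lipschitz constant of the gradient.

**Key words:** Nonconvex optimization, Proximal ADMM, Proximal-perturbed Lagrangian function, Subsequential convergence, Counterexample

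**Mathematics Subject Classification (2020):** 65K05; 90C30

## 1 Introduction

This note concerns the problem

$$\min\ \theta_1(p)+\theta_2(q)\quad\text{s.t.}\quad Ap+q=b,\quad p\in\mathcal P. \tag{1}$$

Here $\theta_1:\mathbb R^n\to\mathbb R$ is convex, $\theta_2:\mathbb R^m\to\mathbb R$ has an $L$-Lipschitz gradient, and both functions are coercive. The set $\mathcal P\subseteq\mathbb R^n$ is nonempty, closed and convex, $A\in\mathbb R^{m\times n}$, and $b\in\mathbb R^m$.

Yin et al. [1] treated problems of this form by a Bregman alternating direction method of multipliers (ADMM). Kim [2, 3] introduced the proximal-perturbed Lagrangian function (PPLF) $\mathcal L_\beta$, which carries a perturbation variable $z$ and two multipliers $\lambda,\nu$. Bai et al. [4] used it in a Bregman ADMM. Li et al. [5] then proposed the method PPLF-PADMM for (1). Their main result [5, Theorem 3.1] makes three claims about its iterates $\Lambda_k=(p_k,q_k,z_k,\lambda_k,\nu_k)$:

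- **(C1)** $\{p_k\}$ and $\{q_k\}$ are bounded, and $\mathcal L_\beta(\Lambda_k)$ converges.
- **(C2)** $\|p_{k+1}-p_k\|+\|q_{k+1}-q_k\|+\|z_{k+1}\|+\|\lambda_{k+1}-\lambda_k\|+\|\nu_{k+1}-\nu_k\|\to0$.
- **(C3)** All accumulation points of $\{(p_k,q_k,\lambda_k)\}$ are stationary for (1).

Our aim was a simpler proof of this theorem. **No proof at full strength exists, because (C2) and (C3) are false.** The multiplier $\nu_k$ can travel only a distance fixed in advance, so the method behaves in the limit like a quadratic penalty method with a fixed penalty. We prove the following instead.

1. For the unchanged method, (C1)–(C3) hold except for the limit $z_k\to0$ and the equivalent assertion that all accumulation points satisfy $Ap+q=b$ (Theorem 3.1).
2. These two assertions can fail (Proposition 3.1). They hold if one assumes an inequality that [5] uses without proof (Corollary 3.1).
3. If the $\nu$-update is replaced by $\nu_{k+1}=-\nabla\theta_2(q_{k+1})$ and the effective penalty satisfies $\rho\ge3L$, then (C1)–(C3) hold in full, with no further assumption on the problem (Theorem 3.1).

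The closest earlier argument is Kim's analysis of smooth problems [2, Lemmas 1 and 4, Theorem 1]. From it we take the bound on $\nu_k$, descent up to a summable error, and the lower bound obtained by writing the PPLF as an augmented Lagrangian. Our simplification is to use the augmented Lagrangian form for the descent step too. One expansion of a square then replaces the estimates of $\|\lambda_{k+1}-\lambda_k\|^2$ and $\|\nu_{k+1}-\lambda_k\|^2$ in [2, 3, 5], as well as the separate treatment of the $z$-step in [3, 5]. The resulting inequality holds for any $\nu$-update, so one proof covers both methods.

The repair also rests on known ideas. Taking the multiplier to be a function of the primal variables goes back to Fletcher [6]. Controlling it through the gradient of the smooth block is standard for nonconvex ADMM [7, 8].

## 2 Preliminaries

For a sequence $\{x_k\}$, write $\Delta x_k:=x_{k+1}-x_k$. We put $\|p\|_F^2:=p^\top Fp$, and denote the convex subdifferential by $\partial$ and the normal cone of $\mathcal P$ by $N_{\mathcal P}$. The functions $\theta_1,\theta_2$ are continuous and coercive, hence bounded below. We use two textbook facts.

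**Lemma 2.1** [9] For all $q,d\in\mathbb R^m$, we have $\theta_2(q+d)\le\theta_2(q)+\langle\nabla\theta_2(q),d\rangle+\frac L2\|d\|^2$.

**Proposition 2.1** [10] Let $h:\mathbb R^n\to\mathbb R$ be convex and differentiable. If $p^*$ minimizes $\theta_1+h$ over $\mathcal P$, then $0\in\partial\theta_1(p^*)+\nabla h(p^*)+N_{\mathcal P}(p^*)$.

**Definition 2.1** A triple $(p^*,q^*,\lambda^*)$ is *stationary* for (1) if $Ap^*+q^*=b$ and

$$p^*\in\mathcal P,\qquad 0\in\partial\theta_1(p^*)+A^\top\lambda^*+N_{\mathcal P}(p^*),\qquad\nabla\theta_2(q^*)+\lambda^*=0. \tag{2}$$

## 3 The Algorithm and Its Theoretical Analysis

For $\gamma,\beta>0$, the PPLF of (1) is

$$\mathcal L_\beta(\Lambda)=\theta_1(p)+\theta_2(q)+\langle\lambda,Ap+q-b-z\rangle+\langle\nu,z\rangle+\frac\gamma2\|z\|^2-\frac\beta2\|\lambda-\nu\|^2.$$

Let $\rho:=\gamma/(1+\gamma\beta)$, and denote the constraint residual by $e_k:=Ap_k+q_k-b$.

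---

**Algorithm 1** PPLF-PADMM with a choice of $\nu$-update.

**Input:** any $\Lambda_0$, numbers $\gamma,\beta>0$, $r\in(0,1)$, $\delta_0\in(0,1]$ and $\eta$, and a symmetric positive definite matrix $F$ with least eigenvalue $\sigma$, such that

$$\sigma>3\rho\|A\|^2,\qquad\eta>L+3\rho. \tag{3}$$

**For** $k=0,1,\dots$, set $\delta_k=r^k\delta_0$ and compute

$$p_{k+1}=\arg\min_{p\in\mathcal P}\Big\{\theta_1(p)+\langle\lambda_k,Ap\rangle+\tfrac12\|p-p_k\|_F^2\Big\}, \tag{4a}$$

$$q_{k+1}=q_k-\big(\nabla\theta_2(q_k)+\lambda_k\big)/\eta, \tag{4b}$$

$$\nu_{k+1}=\begin{cases}\nu_k+\dfrac{\delta_k(\lambda_k-\nu_k)}{1+\|\lambda_k-\nu_k\|^2}&\text{under the original rule (O)},\\[2ex]-\nabla\theta_2(q_{k+1})&\text{under the gradient rule (G)},\end{cases} \tag{4c}$$

$$\lambda_{k+1}=\nu_{k+1}+\rho e_{k+1},\qquad z_{k+1}=(\lambda_{k+1}-\nu_{k+1})/\gamma. \tag{4d}$$

---

With rule (O), this is the method of [5] with its subproblems written out. Positive definiteness of $F$ is implicit there; see [5, (8)]. That paper takes $\gamma\gg1$, $\beta\in(0,1)$, $r\in(0.9,1)$ and

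$$\sigma>\Big(3+\frac2{1+\gamma\beta}\Big)\rho\|A\|^2,\qquad\eta>L+3\rho+\frac{2\rho^2}\gamma. \tag{5}$$

Since (5) implies (3), all of its parameter choices are covered. Rule (G) needs no extra gradient evaluation, because the next step (4b) uses the same gradient.

For $k\ge1$, step (4d) gives

$$\lambda_k=\nu_k+\rho e_k,\qquad z_k=\rho e_k/\gamma. \tag{6}$$

Substituting (6) into the PPLF and using $1/\gamma+\beta=1/\rho$, we obtain the ordinary augmented Lagrangian:

$$\mathcal L_k:=\mathcal L_\beta(\Lambda_k)=\theta_1(p_k)+\theta_2(q_k)+\langle\nu_k,e_k\rangle+\frac\rho2\|e_k\|^2\qquad(k\ge1). \tag{7}$$

**Lemma 3.1** Let $c:=(\sigma-3\rho\|A\|^2)/2>0$. For any $\nu$-update and all $k\ge1$,

$$\mathcal L_{k+1}-\mathcal L_k\le-c\|\Delta p_k\|^2-\frac\eta2\|\Delta q_k\|^2+R_k,\qquad R_k:=\langle\Delta\nu_k,e_k\rangle+\frac1\rho\|\Delta\nu_k\|^2.$$

**Proof** Expand (7), using $\lambda_k=\nu_k+\rho e_k$ and $\Delta e_k=A\Delta p_k+\Delta q_k$:

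$$\begin{aligned}\mathcal L_{k+1}-\mathcal L_k={}&\big[\theta_1(p_{k+1})-\theta_1(p_k)+\langle\lambda_k,A\Delta p_k\rangle\big]+\big[\theta_2(q_{k+1})-\theta_2(q_k)+\langle\lambda_k,\Delta q_k\rangle\big]\\&+\Big[\frac\rho2\|\Delta e_k\|^2+\langle\Delta\nu_k,\Delta e_k\rangle\Big]+\langle\Delta\nu_k,e_k\rangle.\end{aligned}$$

The first bracket is at most $-\frac\sigma2\|\Delta p_k\|^2$, by comparing $p_{k+1}$ with $p_k\in\mathcal P$ in (4a). The second is at most $-(\eta-\frac L2)\|\Delta q_k\|^2$, by Lemma 2.1 and (4b). By Young's inequality, the third is at most

$$\frac{3\rho}4\|\Delta e_k\|^2+\frac1\rho\|\Delta\nu_k\|^2\le\frac{3\rho}2\big(\|A\|^2\|\Delta p_k\|^2+\|\Delta q_k\|^2\big)+\frac1\rho\|\Delta\nu_k\|^2.$$

Add these bounds and note that $\eta-\frac L2-\frac{3\rho}2>\frac\eta2$ by (3). ∎

**Theorem 3.1** Under the assumptions stated after (1), run Algorithm 1 either with rule (O), or with rule (G) and $\rho\ge3L$. Then:

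(i) $\{\Lambda_k\}$ is bounded and $\{\mathcal L_k\}$ converges.

(ii) $\sum_k\|\Lambda_{k+1}-\Lambda_k\|^2<\infty$.

(iii) Every accumulation point $(p^*,q^*,\lambda^*)$ of $\{(p_k,q_k,\lambda_k)\}$ satisfies (2). All of these points are stationary if and only if $z_k\to0$.

(iv) Under (O), $\nu_k$ converges to some $\nu_\infty$, and every accumulation point satisfies

$$Ap^*+q^*-b=\frac{\lambda^*-\nu_\infty}\rho,\qquad\text{where}\quad\|\nu_\infty-\nu_0\|\le\frac{\delta_0}{2(1-r)}. \tag{8}$$

(v) Under (G), $z_k\to0$, so (C1)–(C3) all hold.

**Proof** For each rule, we first bound $R_k$ from above and $\mathcal L_k$ from below.

*Rule (O).* Put $t=\|\lambda_k-\nu_k\|$. For $k\ge0$ we have $\|\Delta\nu_k\|=\delta_kt/(1+t^2)\le\delta_k/2$. Hence $\nu_k$ converges, and its limit obeys the bound in (8). For $k\ge1$, (6) gives $\rho\langle\Delta\nu_k,e_k\rangle=\delta_kt^2/(1+t^2)\le\delta_k$. These bounds, and completing the square in (7), give

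$$R_k\le\frac{2\delta_k}\rho,\qquad\mathcal L_k\ge\theta_1(p_k)+\theta_2(q_k)-\frac{\|\nu_k\|^2}{2\rho}. \tag{9}$$

*Rule (G).* For $k\ge1$ we have $\nu_k=-\nabla\theta_2(q_k)$. Thus $\|\Delta\nu_k\|\le L\|\Delta q_k\|$, and (4b) becomes

$$\rho e_k=-\eta\Delta q_k. \tag{10}$$

Since $\rho\ge3L$, condition (3) gives $\eta>10L$. Using (10) for the first bound below and Lemma 2.1 with $d=-e_k$ for the second, we get

$$R_k\le\frac{L(\eta+L)}\rho\|\Delta q_k\|^2\le\frac{2\eta}5\|\Delta q_k\|^2,\qquad\mathcal L_k\ge\theta_1(p_k)+\theta_2(q_k-e_k)+\frac{\rho-L}2\|e_k\|^2. \tag{11}$$

(i) Let $V_k:=\mathcal L_k+\frac2\rho\sum_{i\ge k}\delta_i$. Under either rule, Lemma 3.1 now yields

$$V_{k+1}+c\|\Delta p_k\|^2+\frac\eta{10}\|\Delta q_k\|^2\le V_k\qquad(k\ge1). \tag{12}$$

In particular, $\mathcal L_k\le V_1$. By coercivity and the lower bound in (9) or (11), $\{p_k\}$ and $\{q_k\}$ are bounded. The sequence $\{\nu_k\}$ is then bounded under either rule, and so is $\{\Lambda_k\}$ by (6). Thus $V_k$ is nonincreasing and bounded below, so it converges. Since $V_k-\mathcal L_k\to0$, so does $\mathcal L_k$.

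(ii) Summing (12) shows that $\Delta p_k$ and $\Delta q_k$ are square summable. The bounds on $\|\Delta\nu_k\|$ above give the same for $\Delta\nu_k$, and (6) gives it for $\Delta\lambda_k$ and $\Delta z_k$.

(iii) Let $(p_k,q_k,\lambda_k)\to(p^*,q^*,\lambda^*)$ along a subsequence. By (ii), $p_{k+1}\to p^*$ along it too, and $p^*\in\mathcal P$. Passing to the limit in the minimizing property (4a) gives

$$\theta_1(p^*)+\langle\lambda^*,Ap^*\rangle\le\theta_1(p)+\langle\lambda^*,Ap\rangle+\tfrac12\|p-p^*\|_F^2\qquad\forall\,p\in\mathcal P.$$

Proposition 2.1 gives the inclusion in (2). The limit of (4b) is $\nabla\theta_2(q^*)+\lambda^*=0$. Since the iterates are bounded, all accumulation points satisfy $Ap^*+q^*=b$ exactly when $e_k\to0$. By (6), this is equivalent to $z_k\to0$.

(iv) Pass to the limit in $\lambda_k=\nu_k+\rho e_k$.

(v) By (6), (10) and (ii), $z_k=-\eta\Delta q_k/\gamma\to0$. ∎

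The condition $\rho\ge3L$ restricts only the parameters. Since $1/\rho=1/\gamma+\beta$, it is met by taking $\gamma$ large and $\beta$ small.

**Corollary 3.1** In the setting of Theorem 3.1 with rule (O), suppose also that

$$\|z_{k+1}\|\le\gamma\|z_{k+1}-z_k\|\quad\text{for all large }k. \tag{13}$$

Then (C1)–(C3) hold.

**Proof** Theorem 3.1(ii) and (13) give $z_k\to0$. Now apply parts (i)–(iii). ∎

Without an extra hypothesis, the conclusion fails.

**Proposition 3.1** Apply Algorithm 1 with rule (O) to

$$\min\ 15p^2+15q^2\quad\text{s.t.}\quad p+q=b,\quad p\in\mathcal P=\mathbb R,$$

for which $L=30$. Consider either of the following cases.

(a) The input of Algorithm 1 is arbitrary, and $15|b|>|\nu_0|+\dfrac{\delta_0}{2(1-r)}$.

(b) $b=2$, $\beta=\frac12$, $F=10$, $\eta=40$ and $\Lambda_0=(1,1,0,0,0)$, while $\gamma>0$, $r\in(0,1)$ and $\delta_0\in(0,1]$ are arbitrary. These parameters satisfy (5).

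Then the iterates converge, with $p^*+q^*\ne b$ and $\lim z_k\neq0$. Hence (C2) and (C3) are false.

**Proof** Take an accumulation point and put $e^*=p^*+q^*-b$. By (2) and (8), we have $p^*=q^*=-\lambda^*/30$ and $\lambda^*=\nu_\infty+\rho e^*$. These equations have a unique solution, for which

$$e^*=-\frac{\nu_\infty+15b}{15+\rho}.$$

The bounded sequence of iterates therefore converges, and $z_k\to\rho e^*/\gamma$. It remains to show that $\nu_\infty\ne-15b$. In case (a), this follows from the bound in (8).

In case (b), we have $\rho<2$ and $\rho<\gamma$. The right-hand sides in (5) are thus less than $5\rho<10$ and $30+5\rho<40$, so (5) holds. Steps (4a) and (4b) read

$$p_{k+1}=\frac{p_k}4-\frac{\lambda_k}{40},\qquad q_{k+1}=\frac{q_k}4-\frac{\lambda_k}{40}.$$

Put $d_k=-e_k$ and $u_k=\nu_k+30$. Then $d_0=0$, $u_0=30$, and $\lambda_k=\nu_k-\rho d_k$ for all $k\ge0$. Hence

$$d_{k+1}=\Big(\frac14-\frac\rho{20}\Big)d_k+\frac{u_k}{20},\qquad u_{k+1}=u_k-\frac{\delta_k\rho d_k}{1+\rho^2d_k^2}.$$

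We claim that $0\le d_k\le u_k/4$ for all $k$. This holds at $k=0$. If it holds at $k$, then

$$u_{k+1}\ge\Big(1-\frac{\delta_k}2\Big)u_k\ge\frac{u_k}2,\qquad0\le d_{k+1}\le\Big(\frac1{16}+\frac1{20}\Big)u_k\le\frac{u_k}8\le\frac{u_{k+1}}4,$$

which proves the claim. Since $\delta_k\le1$ and $\sum_k\delta_k<\infty$, we conclude that

$$\nu_\infty+30\ge30\prod_{k\ge0}\Big(1-\frac{\delta_k}2\Big)>0.\qquad∎$$

**Remark 3.1** The decisive gap in [5] is the last step of the proof of its Lemma 3.3, which asserts (13) for sufficiently large $\gamma$. The same assertion appears in [2, Remark 1] and [3, Section 3.3]. In case (b) above, (13) fails for every $\gamma$: its right side tends to zero and its left side does not. Kim [2, Remark 2] warns that a small $r$ may keep the multiplier away from its correct value, and recommends $r$ close to 1. Case (b) shows that PPLF-PADMM can fail on a single problem for every $r\in(0,1)$, even when started at the primal solution.

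## 4 Conclusion

For problem (1) with coercive objectives and a Lipschitz gradient, one descent estimate shows that PPLF-PADMM has bounded iterates, convergent Lagrangian values and square-summable steps. Its accumulation points satisfy every stationarity condition except possibly the linear constraint. That constraint can fail, so [5, Theorem 3.1] does not hold as stated. With the update $\nu_{k+1}=-\nabla\theta_2(q_{k+1})$ and $\rho\ge3L$, the residual becomes a fixed multiple of the $q$-step, and the same proof gives all three conclusions of that theorem.

## References

[1] Yin, J.H., Tang, C.M., Jian, J.B., Huang, Q.X.: A partial Bregman ADMM with a general relaxation factor for structured nonconvex and nonsmooth optimization, J. Glob. Optim. **89** 899–926 (2024).

[2] Kim, J.G.: A new Lagrangian-based first-order method for nonconvex constrained optimization, Oper. Res. Lett. **51**(3) 357–363 (2023). Numbering follows arXiv:2305.05009.

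[3] Kim, J.G.: A Lagrangian-based method with "False Penalty" for linearly constrained nonconvex composite optimization, 2023. arXiv:2306.11299.

[4] Bai, J.C., Cui, X., Wu, Z.: A proximal-perturbed Bregman ADMM for solving nonsmooth and nonconvex composite optimization, Optimization Online preprint, revised version. https://optimization-online.org/wp-content/uploads/2024/12/B2PADMMrevised.pdf

[5] Li, B., Liu, P., Shao, H., Wu, T., Xu, J.: A proximal alternating direction method of multipliers with a proximal-perturbed Lagrangian function for nonconvex and nonsmooth structured optimization, Optimization Online preprint, version of December 10, 2024. https://optimization-online.org/?p=28654

[6] Fletcher, R.: A class of methods for nonlinear programming with termination and convergence properties. In: Abadie, J. (ed.) Integer and Nonlinear Programming. North-Holland, Amsterdam, 1970.

[7] Li, G., Pong, T.K.: Global convergence of splitting methods for nonconvex composite optimization, SIAM J. Optim. **25**(4) 2434–2460 (2015).

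[8] Hong, M., Luo, Z.-Q., Razaviyayn, M.: Convergence analysis of alternating direction method of multipliers for a family of nonconvex problems, SIAM J. Optim. **26**(1) 337–364 (2016).

[9] Nesterov, Y.: Introductory Lectures on Convex Optimization: A Basic Course. Kluwer, Boston, 2004.

[10] Rockafellar, R.T., Wets, R.J.-B.: Variational Analysis. Springer, Berlin, 2009.
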